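# Multi-round smoothed composite quantile regression: the order of the Bahadur remainder for any number of levels

Claude

*Autonomous unpublished manuscript*

**Abstract** Di and Wang (2022) proved a Bahadur representation for a multi-round distributed estimator in composite quantile regression (CQR). With $N$ observations, $p$ covariates and $K$ levels, their remainder bound is at best $(p/N)^{3/4}\log^{1/2}(KN)$. We show that additional levels reduce the remainder, and we determine by how much. For a cross-fitted modification with positive weights, the remainder is $O_P\{(p/N)^{3/4}\Gamma^{1/2}\}$, where $\Gamma$ is the total weight of the pairs of levels within $(p/N)^{1/2}$ of each other. For equally spaced and equally weighted levels this is $K^{-1/2}(p/N)^{3/4}+p/N$. We assume a Lipschitz conditional error density, a marginal density bounded below at the quantiles used, a well-conditioned Hessian, bounded fourth moments of the covariates, and $p$ negligible relative to the local sample size. For errors that are independent of the covariates and have finite Fisher information, a variant also admits extreme levels and negative weights. Conversely, consider independent errors, regular error and covariate laws such as Gaussian ones, and positive weights that are not concentrated where the density is small. Then no estimator has a remainder of smaller order, even one that pools the data and knows the error law.

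**Keywords** Bahadur representation · Composite quantile regression · Cross-fitting · Distributed data · Minimax lower bound · Multiple rounds

## 1 Introduction

Suppose that $N$ observations with $p$ covariates are stored on $m$ machines, $n=N/m$ on each. Averaging local estimators leaves their bias in place, and this bias dominates when $m$ is large. Multi-round methods avoid the problem by repeatedly correcting a common estimate with summaries from the machines. Their main guarantee is a Bahadur representation, which writes the estimation error as the linear term of the full-sample estimator plus a remainder. The size of the remainder determines how accurate the linear approximation is and how large $p$ may be.

For quantile regression at one level, Chen et al. (2019) introduced a multi-round smoothed estimator with remainder $(p/N)^{3/4}\log^{1/2}N$. The exponent $3/4$ goes back to Bahadur (1966) and Kiefer (1967). He et al. (2023) and Tan et al. (2022) obtained non-asymptotic representations under the convolution smoothing of Fernandes et al. (2021), for pooled and distributed data respectively. Their linear term is a smoothed score. Replacing it by the quantile score adds a term of order $(ph/N)^{1/2}$ at bandwidth $h\gtrsim(p/N)^{1/2}$, so the exponent is again at best $3/4$. Huang et al. (2026) treat multi-round censored quantile regression.

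Composite quantile regression (CQR; Zou and Yuan 2008) fits a common slope at $K$ levels, and weighted CQR (WCQR; Jiang et al. 2012) gives the levels different weights. Di and Wang (2022) extended the multi-round method to both. Their Theorem 1 bounds the remainder by $\{ph\log(KN)/N\}^{1/2}$. The bandwidth must be at least of the order of the preceding error, so the bound is at best

$$(p/N)^{3/4}\log^{1/2}(KN).\tag{1}$$

They require $p=O\{n/\log^2(KN)\}$, together with either sub-Gaussian covariates or a cubic restriction on $p$. Wu and Shi (2026) study distributed CQR with heterogeneous and corrupted sites.

The bound (1) grows with $K$, although a composite score with many levels has only small jumps. In fixed dimension it is classical that scores with jumps give remainders of order $N^{-3/4}$, whereas smooth scores give $N^{-1}$ (Jurečková and Sen 1996). We know of no earlier result that describes the passage between these orders as $K$ and $p$ grow, or that bounds the CQR remainder from below for all estimators. This paper makes three contributions.

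1. We construct a multi-round estimator with remainder $O_P(\eta_N)$, where $\eta_N$, defined in (4), is an explicit function of the levels and weights. For equal spacing and equal weights,
$$\eta_N\asymp K^{-1/2}(p/N)^{3/4}+p/N.\tag{2}$$
The result needs the density, Hessian, identification and fourth-moment conditions (C1)–(C3) below, and $p=o(n)$. Neither $K$ nor $m$ is restricted.

2. We obtain the same bound for weights of either sign, when the covariates are sub-Gaussian and the conditional quantiles are correctly specified. For independent errors with finite Fisher information, we also remove the lower bound on the density at each level, given a rate-optimal preliminary slope. This covers the usual levels $k/(K+1)$.

3. For independent errors and positive weights, under the regularity condition (C5), we prove that no estimator has a remainder of smaller order than $\eta_N$.

Section 2 presents the estimator and its theory, and Sect. 3 treats signed weights and extreme levels. Section 4 gives the lower bound, and Sect. 5 discusses what remains open. All proofs are in the Appendix.

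## 2 Cross-fitted multi-round smoothed CQR estimation

### 2.1 The linear term and the smoothed update

Let $(x_i,y_i)$, $i=1,\dots,N$, be independent and identically distributed, with

$$y_i=x_i^T\beta+\epsilon_i,\qquad \beta\in\mathbb R^p .$$

For levels $0<\tau_1<\dots<\tau_K<1$, let $b_k$ be the $\tau_k$-quantile of $\epsilon$. The weights $\omega_k$ are nonzero and satisfy $\sum_k|\omega_k|=1$. They are positive in this section, and ordinary CQR has $\omega_k=1/K$. The CQR estimator on an index set $S$ minimizes

$$\sum_{i\in S}\sum_k\omega_k\,\rho_{\tau_k}(y_i-b_k'-x_i^T\beta'),\qquad \rho_\tau(u)=u(\tau-1\{u\le0\}),$$

over $(\beta',b')$.

Let $f(\cdot|x)$ be the conditional density of $\epsilon$. Put $f_k=Ef(b_k|x)$, $\mu_k=E\{xf(b_k|x)\}/f_k$ and $\psi_{ik}=\tau_k-1\{\epsilon_i\le b_k\}$. Define

$$Q=\sum_k\omega_kE\{f(b_k|x)(x-\mu_k)(x-\mu_k)^T\},\qquad P_S=\frac1{|S|}\sum_{i\in S}\sum_k\omega_k(x_i-\mu_k)\psi_{ik}.$$

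Write $P$ for $P_S$ with $S=\{1,\dots,N\}$. The *remainder* of an estimator $\hat\beta$ is

$$R_N=\hat\beta-\beta-Q^{-1}P.\tag{3}$$

When all $\mu_k$ vanish, as they do for centred covariates and independent errors, $Q^{-1}P$ is the linear term of Di and Wang (2022). In general the centring accounts for the unknown intercepts, and it reflects the invariance of the CQR slope under translations of $x$.

Our bounds are expressed through

$$r=\sqrt{p/N},\qquad \Gamma(t)=\sum_{k,l}|\omega_k\omega_l|\,1\{|\tau_k-\tau_l|\le t\},\qquad \eta_N=r^{3/2}\,\Gamma(r)^{1/2}.\tag{4}$$

If neighbouring levels are more than $r$ apart, then $\Gamma(r)=\sum_k\omega_k^2$. If the weights are equal and the levels are equally spaced over a fixed interval, then $\Gamma(r)\asymp K^{-1}+r$, which gives (2).

We now define one update. Its inputs are a current value $(\tilde\beta,\tilde b)$, an index set $S$ and a bandwidth $h$. With $e_i=y_i-x_i^T\tilde\beta$, let

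$$s_{ik}=\tau_k-\frac1{2h}\int_{-h}^h1\{e_i\le\tilde b_k+u\}\,du,\qquad w_{ik}=\frac{1\{|e_i-\tilde b_k|\le h\}}{2h}.$$

Summing over $i\in S$, form

$$W=\sum_{i,k}\omega_kw_{ik}x_ix_i^T,\quad M=\sum_{i,k}\omega_ks_{ik}x_i,\quad V_k=\sum_iw_{ik},\quad U_k=\sum_is_{ik},\quad G_k=\sum_iw_{ik}x_i.$$

The output is

$$\beta^+=\tilde\beta+\Big(W-\sum_k\omega_k\frac{G_kG_k^T}{V_k}\Big)^{-1}\Big(M-\sum_k\omega_k\frac{G_kU_k}{V_k}\Big),\qquad b_k^+=\tilde b_k+\frac{U_k-G_k^T(\beta^+-\tilde\beta)}{V_k}.\tag{5}$$

If an inverse fails to exist, the input is returned. This is a joint Newton step in the slope and intercepts for the convolution-smoothed loss with a uniform kernel. Each machine sends its share of the sums, which is $O(p^2+Kp)$ numbers.

### 2.2 The proposed estimator

Take $N$ even for simplicity, and put $a=\sqrt{p/n}$. Let $q\ge0$ be the smallest integer with $a^{(2^q+1)/2}\le r$, and set

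$$h_g=\max\{a^{(2^g+1)/2},\,r\},\qquad g=0,\dots,q.$$

**S1:** Without looking at the data, split the indices into two equal halves. In each half choose disjoint blocks $S_0,\dots,S_q$. Arrange the split so that $S_0$ consists of $\lfloor n/4\rfloor$ observations from the first machine, and take $|S_g|=\lfloor2^{g-q-3}N\rfloor$ for $g\ge1$.

**S2:** In each half, compute the CQR estimator on $S_0$.

**S3:** In each half, for $g=1,\dots,q$, apply (5) to the current value, using the block $S_g$ and the bandwidth $h_{g-1}$.

**S4:** Apply (5) once more to each of the two resulting values, using the whole of the *other* half and the bandwidth $r$. Let $\hat\beta$ be the average of the two slopes.

The halves are processed in parallel, so the number of rounds is

$$q+1\le2+\Big\lceil\log_2\frac{\log(N/p)}{\log(n/p)}\Big\rceil.$$

The shrinking bandwidths follow the idea of Chen et al. (2019). The exchange in S4 is the cross-fitting device of Schick (1986) and Chernozhukov et al. (2018).

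### 2.3 Asymptotic theories

Limits are taken as $N\to\infty$. The distribution, $\beta$, $p$, $n$, $K$, the levels and the weights may all vary with $N$. Only the constant $C_0\ge1$ is fixed. Norms are Euclidean or spectral.

**(C1)** The density $f(\cdot|x)$ is Lipschitz with constant $C_0$. Moreover, $\min_kf_k\ge1/C_0$ and $\lambda_{\min}(Q)\ge1/C_0$.

**(C2)** $\sum_k\omega_kE(x_1\psi_{1k})=0$.

**(C3)** $\sup_{\|v\|=1}E(v^Tx)^4\le C_0$.

Condition (C1) corresponds to the first condition of Di and Wang (2022). We have made explicit the lower bound on $f_k$, by which their intercept expansion divides. This bound keeps the levels away from $0$ and $1$, and Theorem 4 removes it for independent errors.

Condition (C2) says that $\beta$ is the population CQR slope. It holds if

$$\Pr(\epsilon\le b_k\mid x)=\tau_k,\qquad k=1,\dots,K,\tag{6}$$

but it also allows misspecified conditional quantiles. Condition (C3) is weaker than each of their two alternative moment conditions.

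The *error* of a value $(\tilde\beta,\tilde b)$ means $\max\{\|\tilde\beta-\beta\|,\max_k|\tilde b_k-b_k|\}$. Constants $C,c>0$ depend only on $C_0$, while $C_B,c_B$ may also depend on $B$. The next three propositions describe S2, S3 and S4 in turn.

**Proposition 1** *Under (C1)–(C3), if $p=o(|S|)$, the CQR estimator on $S$ has error $O_P(\sqrt{p/|S|})$.*

**Proposition 2** *Assume (C1)–(C3) and fix $B\ge1$. Apply (5) to a nonrandom input with error at most $Bh$, where $h\le c_B$ and $\varrho:=\sqrt{p/|S|}\le4h$. Outside an event of probability at most $C\varrho$, the output has error at most $C_Bh^2+Y$, where $EY^2\le C\varrho^2$.*

**Proposition 3** *Assume (C1)–(C3) and $r\to0$, and fix $B\ge1$. Apply (5) with $|S|=N/2$ and $h=r$. Uniformly over nonrandom inputs with error at most $Br$, and for nonrandom unit vectors $v$,*

$$\|\beta^+-\beta-Q^{-1}P_S\|=O_P(\eta_N),\qquad v^T(\beta^+-\beta-Q^{-1}P_S)=O_P(\eta_N/\sqrt p+r^2).$$

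Together they yield the main result.

**Theorem 1** *Under (C1)–(C3), with positive weights and $p=o(n)$, the estimator of Sect. 2.2 satisfies*

$$\hat\beta-\beta=Q^{-1}P+R_N,\qquad\|R_N\|=O_P\Big\{(p/N)^{3/4}\,\Gamma\big(\sqrt{p/N}\big)^{1/2}\Big\}.$$

**Remark 1** Since $\Gamma\le1$, the bound is always of smaller order than (1). Take $K\asymp(N/p)^\theta$ levels, equally weighted and equally spaced over a fixed interval. The exponent of $p/N$ is then $\min\{3/4+\theta/2,\,1\}$. Thus the gain is polynomial, and it saturates at $K\asymp\sqrt{N/p}$.

**Remark 2** The gain arises because a perturbation of size $r$ changes the score of an observation only at the levels close to its residual. Distant levels therefore contribute nearly orthogonal errors. A bound that is uniform over all $K$ intercepts would let these errors align. Cross-fitting removes the need for such a bound.

**Theorem 2** *Under the conditions of Theorem 1, suppose that $p^2=o(N)$. Let $v$ be a nonrandom unit vector for which $\sigma_v^2=N\operatorname{Var}(v^TQ^{-1}P)$ is bounded away from zero. Then*

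$$\sqrt N\,v^T(\hat\beta-\beta)/\sigma_v\Rightarrow N(0,1).$$

*Under (6),*

$$\sigma_v^2=\sum_{k,l}\omega_k\omega_l\{\min(\tau_k,\tau_l)-\tau_k\tau_l\}\,v^TQ^{-1}E\{(x-\mu_k)(x-\mu_l)^T\}Q^{-1}v.$$

**Remark 3** Deducing normality from (1) requires $p^3\log^2(KN)=o(N)$. For one level and pooled data, He et al. (2023) require $p^{8/3}=o(N)$.

## 3 Multi-round smoothed WCQR estimation

Variance-minimizing weights can be negative. The Hessian is then no longer a sum of positive semidefinite matrices, and we control it with a tail condition.

**Theorem 3** *Let the weights have either sign. Assume (C1), (6), $p=o(n)$ and $\sup_{\|v\|=1}E\exp\{(v^Tx)^2/C_0\}\le2$. Use the weights $|\omega_k|$ in S2 and $\omega_k$ afterwards. Then $\|R_N\|=O_P(\eta_N)$. The conclusion of Theorem 2 also holds, under its conditions on $p$ and $\sigma_v$.*

The levels $k/(K+1)$ violate (C1) as $K\to\infty$, because they reach the tails. For independent errors we can replace (C1) and (C2) by the following condition.

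**(C4)** The error is independent of $x$ and has an absolutely continuous density $f$ with $\int f'^2/f\le C_0$. The number $\bar f=\sum_k\omega_kf(b_k)$ satisfies $|\bar f|\ge1/C_0$, and $\Sigma=\operatorname{Cov}(x)$ satisfies $\lambda_{\min}(\Sigma)\ge1/C_0$.

For independent errors, (3) is understood with $\mu_k=Ex$ and $Q=\bar f\Sigma$. Suppose that each half supplies a slope $\tilde\beta$ computed from that half alone. We replace S4 by two steps.

**S4a:** A machine holding $n_j$ observations of the half sorts their residuals and sends every $\lceil rn_j\rceil$-th value. This is at most $1/r$ numbers. From them the centre forms a step function $\underline F$ within $r$ of the empirical distribution function of the residuals. It takes $\tilde b_k$ to minimize $|\underline F(\cdot)-\tau_k|$.

**S4b:** On the other half $S$, with $h=r$, compute

$$\beta^+=\tilde\beta+\frac1{\hat D|S|}\hat\Sigma^{-1}\sum_{i\in S}\sum_k\omega_k(x_i-\bar x)s_{ik},\qquad\hat D=\frac1{|S|}\sum_{i\in S}\sum_k\omega_kw_{ik}.$$

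Here $\bar x$ and $\hat\Sigma$ are the empirical mean and covariance on $S$. Let $\hat\beta$ be the average of the two slopes.

**Theorem 4** *Assume (C3), (C4) and $p=o(N)$, and suppose that both preliminary slopes satisfy $\|\tilde\beta-\beta\|=O_P(r)$. Then, for arbitrary levels and weights of either sign, $\|R_N\|=O_P(\eta_N)$.*

**Remark 4** Suppose also that $f$ is Lipschitz, that it is bounded below at the median, and that $p=o(n)$. The proof of Theorem 1 shows that S1–S3, run with the single level $1/2$, then supply the required slopes.

## 4 A lower bound for all estimators

The quantity $\beta+Q^{-1}P$ depends on both the data and the unknown parameter. We ask how closely any statistic can follow it. Let $\Gamma^*$ be defined like $\Gamma$, with the sum restricted to the levels at which $f(b_k)\ge1/C_0$.

**(C5)** The weights are positive, and $\Gamma^*(r)\ge\Gamma(r)/C_0$. The error is independent of $x$. Its density $f$ is $C_0$-Lipschitz and satisfies

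$$\int f(u)\log\frac{f(u)}{f(u+t)}\,du\le C_0t^2,\qquad t\in\mathbb R.$$

Finally, $Ex=0$, and $t/C_0\le\Pr(|v^Tx|\le t)\le C_0t$ for all unit vectors $v$ and $0<t\le1$.

The requirement on $\Gamma^*$ is automatic under (C1). The requirement on $x$ holds for centred Gaussian vectors whose covariance eigenvalues are bounded away from zero and infinity.

**Theorem 5** *Fix a law of $(x,\epsilon)$, levels and weights satisfying (C3) and (C5). For every $\alpha\in(0,1)$ there is $c_\alpha>0$, depending only on $\alpha$ and $C_0$, such that $p/N\le c_\alpha$ implies*

$$\inf_{\hat\beta}\ \sup_{\|\beta\|\le r}\ {\Pr}_\beta\big(\|\hat\beta-\beta-Q^{-1}P\|>c_\alpha\eta_N\big)\ge1-\alpha.$$

*The infimum covers all estimators, including randomized ones that use the pooled data and know the law of $(x,\epsilon)$.*

Thus Theorem 1 has the optimal order at every model that also satisfies (C5), for every choice of levels and positive weights that it admits. For the usual CQR estimating function we obtain the following.

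**Corollary 1** *Let $x$ be centred Gaussian, with covariance eigenvalues bounded away from zero and infinity. Let $\epsilon$ be independent of $x$, with a fixed normal, logistic, Laplace or Student $t$ law. Take $\tau_k=k/(K+1)$, $\omega_k=1/K$ and $p=o(n)$. The smallest order of $\|R_N\|$ attainable uniformly over $\|\beta\|\le r$ is*

$$K^{-1/2}(p/N)^{3/4}+p/N,$$

*and the estimator of Theorem 4 and Remark 4 attains it. In particular, some estimator has $\sqrt N\|R_N\|\to0$ in probability, uniformly over this ball, if and only if $p^2=o(N)$ and $p^3=o(K^2N)$.*

**Remark 5** For a regression-equivariant estimator, the law of $R_N$ does not depend on $\beta$. The lower bound then holds at every $\beta$.

## 5 Discussion

Under our conditions, the levels and weights affect the order of the Bahadur remainder only through $\Gamma(\sqrt{p/N})$. Where the lower bound applies, distributing the data costs nothing in this order.

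Our upper bounds concern the cross-fitted estimators. We have not shown that the pooled CQR minimizer, or the iteration of Di and Wang (2022), attains the same order, although the lower bound applies to both. The update (5) sends $O(p^2+Kp)$ numbers rather than $O(p^2+K)$, which matters when $K\gg p$. For negative weights we prove only upper bounds, since nearby weights may cancel. Finite-sample performance is not studied here.

## Appendix: Proofs

Write $\mathbb E_S$ for the average over $S$, and put $\nu=|S|$. We drop the index $i$ for a generic observation and write $x_k=x-\mu_k$. Condition (C3) gives $E\|x\|^4\le C_0p^2$. A $C_0$-Lipschitz density is bounded by $\sqrt{C_0}$, and so is a density with Fisher information at most $C_0$. Under (C1) and (C3), it follows that $\max_k\|\mu_k\|\le C$. Absolute values are kept on the weights for use in Theorem 3.

We use the following result of Oliveira (2016, Theorem 3.1 of the arXiv version). Let $A_1,\dots,A_\nu$ be independent, identically distributed, positive semidefinite $p\times p$ matrices. Suppose that $\{E(v^TA_1v)^2\}^{1/2}\le H\,v^T(EA_1)v$ for all $v$, where $H>1$. Then, with probability at least $1-\alpha$,

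$$\frac1\nu\sum_iA_i\succeq\Big(1-7H\sqrt{\frac{p+2\log(2/\alpha)}\nu}\Big)EA_1.\tag{7}$$

### A.1 Two lemmas

**Lemma 1** *Let $t>0$ and $T\ge1$.*

*(i) We have $\Gamma(Tt)\le5T\Gamma(t)$, and likewise for $\Gamma^*$. If $t\le1$, then $\Gamma(t)\ge t/2$.*

*(ii) Suppose that the density of $\epsilon$ is bounded by $C$. Let $z_k=b_k$ for all $k$, or $z_k=\tau_k$ for all $k$. Then $\chi(u)=\sum_k|\omega_k|1\{|u-z_k|\le Tt\}$ satisfies*

$$\sup\chi^2\le CT\,\Gamma(t),\qquad\int\chi^2\le CT^2t\,\Gamma(t).$$

*Proof* Cover $[0,1)$ by consecutive half-open cells of length $t$, and let $\pi_j$ be the absolute weight in cell $j$. Then

$$\sum_j\pi_j^2\le\Gamma(t),\qquad\Gamma(Tt)\le\sum_{|i-j|\le T+1}\pi_i\pi_j\le(2T+3)\sum_j\pi_j^2.$$

The same argument applies to $\Gamma^*$. If $t\le1$, there are at most $2/t$ cells, so $\sum_j\pi_j^2\ge t/2$.

For (ii), expand the square. A pair $(k,l)$ contributes only if $|z_k-z_l|\le2Tt$, which forces $|\tau_k-\tau_l|\le CTt$. It contributes on a set of length at most $2Tt$. Now apply (i). ∎

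**Lemma 2** *Assume (C3), and let $e$ have a conditional density given $x$ that is bounded by $C$. Put $X=(1,x^T)^T$ and*

$$\Xi=\sup_b\|(\mathbb E_S-E)X1\{e\le b\}\|,\qquad\Xi_h=\sup_b\|(\mathbb E_S-E)X1\{|e-b|\le h\}\|.$$

*Then $E\Xi^4\le C(p/\nu)^2$ and $E\Xi_h^4\le C(p/\nu)^2(h+1/\nu)$.*

*Proof* For an interval $I$, let $\Xi(I)$ be the supremum of $\|(\mathbb E_S-E)X1\{e\in J\}\|$ over subintervals $J\subset I$. Symmetrize with random signs $\sigma_i$ and order the $e_i$. Each sum over $J$ becomes a difference of two partial sums. Doob's inequality and $E\|\sum_i\sigma_iz_i\|^4\le3(\sum_i\|z_i\|^2)^2$ give

$$E\Xi(I)^4\le\frac C{\nu^2}\big(E\|X\|^21\{e\in I\}\big)^2+\frac C{\nu^3}E\|X\|^41\{e\in I\}.$$

Taking $I=\mathbb R$ proves the first claim. For the second, partition $\mathbb R$ into intervals $I$ of length $2h$. Then $\Xi_h\le2\max_I\Xi(I)$ and $E\|X\|^21\{e\in I\}\le Cph$. Sum the displayed bound over $I$. ∎

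### A.2 Proof of Proposition 1

Let $\varrho=\sqrt{p/\nu}$ and $t=B\varrho$, with $B$ fixed. The Vapnik–Chervonenkis bound for half-spaces (van der Vaart and Wellner 1996) gives

$$E\sup_{\delta,b}|(\mathbb E_S-E)1\{\epsilon-x^T\delta\le b\}|\le C\varrho.\tag{8}$$

Work on the event that this supremum is at most $t$. For $\|\delta\|\le t$, the empirical distribution function of $\epsilon_i-x_i^T\delta$ is then within $Ct$ of the distribution function of $\epsilon$. By (C1), the density of $\epsilon$ is at least $1/(2C_0)$ within a fixed distance of every $b_k$. Hence, for large $N$, all optimal intercepts at the slope $\beta+\delta$ have the form $b_k+d_k$ with $\max_k|d_k|\le Ct$.

For such $d$ and $\|\delta\|=t$, conditions (C1)–(C3) show that the population loss exceeds its value at $(\beta,b)$ by at least

$$\tfrac12\sum_k\omega_kE\{f(b_k|x)(x^T\delta+d_k)^2\}-Ct^3\ge\tfrac12\delta^TQ\delta-Ct^3\ge ct^2.$$

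Apply symmetrization and the contraction inequality (Ledoux and Talagrand 1991) to each level separately. The expected supremum of the centred empirical excess loss over these $(\delta,d)$ is at most $Ct\varrho$.

Therefore, with probability at least $1-C/B$, the profiled loss is larger on the sphere $\|\delta\|=t$ than at $\delta=0$. It is convex, so all its minimizers lie inside the sphere. Their intercept errors are at most $Ct$. ∎

### A.3 Proof of Proposition 2

*Step 1: the error equations.* Put

$$\tilde\delta=\tilde\beta-\beta,\quad t_k=\tilde b_k-b_k+x^T\tilde\delta,\quad u_k=s_k+w_kt_k,\quad\zeta_k=u_k-\psi_k,$$

and

$$\hat f_k=\mathbb E_Sw_k,\quad\gamma_k=\mathbb E_S(w_kx_k),\quad\tilde Q=\mathbb E_S\sum_k\omega_kw_kx_kx_k^T,\quad Z=\mathbb E_S\sum_k\omega_kx_k\zeta_k.$$

Let $\delta=\beta^+-\beta$ and $d_k=b_k^+-b_k+\mu_k^T\delta$. The linear system solved by (5) is equivalent to

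$$\gamma_k^T\delta+\hat f_kd_k=\mathbb E_Su_k\quad(k=1,\dots,K),\qquad\tilde Q\delta+\sum_k\omega_k\gamma_kd_k=P_S+Z.\tag{9}$$

*Step 2: moments.* Let $T=1+B+|x^T\tilde\delta|/h$. Then $|t_k|+h\le hT$ and $ET^4\le C_B$. The Lipschitz condition gives

$$|E(w_k|x)-f(b_k|x)|\le ChT,\qquad|E(\zeta_k|x)|\le Ch^2T^2.$$

Since $E\{x_kf(b_k|x)\}=0$, testing against unit vectors yields

$$|E\hat f_k-f_k|+\|E\gamma_k\|+\|E\tilde Q-Q\|\le C_Bh,\qquad|E\zeta_k|+\|EZ\|\le C_Bh^2.\tag{10}$$

We also have the pointwise bounds

$$w_k\le\frac{1\{|\epsilon-x^T\tilde\delta-b_k|\le(B+1)h\}}{2h},\qquad|\zeta_k|\le1\{|\epsilon-b_k|\le hT\}+hTw_k.$$

Lemma 1(ii), applied conditionally on $x$, therefore gives

$$E\Big\{\Big(\sum_k|\omega_k|w_k\Big)^2\Big|x\Big\}\le C_B\frac{\Gamma(h)}h,\qquad E\Big\{\Big(\sum_k|\omega_k\zeta_k|\Big)^2\Big|x\Big\}\le C_BT^2h\Gamma(h).\tag{11}$$

For a single level, $E(w_k|x)\le C$, $E(w_k^2|x)\le C/h$ and $E(\zeta_k^2|x)\le CT^2h$. By (11) and the Cauchy–Schwarz inequality, for unit $v$,

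$$E\|Z-EZ\|^2\le C_B\,ph\Gamma(h)/\nu,\qquad\operatorname{Var}(v^TZ)\le C_B\,h\Gamma(h)/\nu.\tag{12}$$

*Step 3: invertibility.* By (10),

$$\max_k\big(|\hat f_k-f_k|+\|\gamma_k\|\big)\le C_Bh+C\Xi_h/h.$$

Since $1/\nu\le\varrho^2\le16h^2$, Lemma 2 gives $\Pr(\Xi_h>ch)\le C\varrho^4/h^3\le C\varrho$ for any fixed $c$.

For positive weights and $h\le c_B$, the summands of $\tilde Q$ satisfy the hypothesis of (7) with $H^2=C/h$. Take $\alpha=\varrho$. The relative loss in (7) is then at most $C\{\varrho\log(2/\varrho)\}^{1/2}\le1/2$.

Hence there is an event $\mathcal G$, with $\Pr(\mathcal G^c)\le C\varrho$, on which

$$\|\tilde Q^{-1}\|\le C,\qquad\min_k\hat f_k\ge1/(2C_0),\qquad\max_k\|\gamma_k\|\le c.$$

Choose $c$ so small that $\tilde Q-\sum_k\omega_k\gamma_k\gamma_k^T/\hat f_k$ also has an inverse of norm at most $C$. Eliminating the $d_k$ from (9) shows that, on $\mathcal G$,

$$\|\delta\|+\max_k|d_k|\le C\big(\|P_S\|+\|Z\|+\max_k|\mathbb E_Su_k|\big).\tag{13}$$

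*Step 4: conclusion.* The score $s_k$ is a constant minus an average of indicators of half-lines in $e$. Also, $t_k$ is a linear form in $X$ with coefficient norm at most $\sqrt2Bh$. With (10), this gives

$$\max_k|\mathbb E_Su_k|\le C_Bh^2+\Xi+B\Xi_h.$$

Take $Y=C(\|P_S\|+\|Z-EZ\|+\Xi+B\Xi_h)$. Condition (C2) gives $EP_S=0$, so $E\|P_S\|^2\le C\varrho^2$. By (12) and Lemma 2, $EY^2\le C\varrho^2(1+C_B\sqrt h)$, which is at most $C\varrho^2$ when $h\le c_B$. The claim follows from (13). ∎

### A.4 Proof of Proposition 3

Keep the notation of A.3 and work on $\mathcal G$, whose probability tends to one. Proposition 2 gives $\|\delta\|=O_P(r)$. Define

$$\ell_i=Q^{-1}\sum_k\omega_kx_{ik}\psi_{ik},\qquad\ell_{ik}=\psi_{ik}/f_k,$$

where $x_{ik}=x_i-\mu_k$. Let $L=Q^{-1}P_S$ and $L_k$ be their averages over $S$. These variables are centred, and

$$\|\ell_i\|\le C(1+\|x_i\|),\qquad E\ell_i\ell_i^T\preceq CI,\qquad|\ell_{ik}|\le C.$$

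*Step 1: the intercepts.* Write $\langle z_k\rangle=(\sum_k|\omega_k|\|z_k\|^2)^{1/2}$. The single-level moment bounds and (10) give

$$\langle\gamma_k\rangle+\langle\hat f_k-f_k\rangle=O_P(r^{1/2}),\qquad\langle\mathbb E_S\zeta_k\rangle=O_P(r^{3/2}).$$

Lemma 2 with $e=\epsilon$ gives $\max_k|L_k|=O_P(r)$. By (9),

$$\hat f_k(d_k-L_k)=\mathbb E_S\zeta_k-\gamma_k^T\delta-(\hat f_k-f_k)L_k.$$

Therefore $\langle d_k-L_k\rangle=O_P(r^{3/2})$, and $\|\sum_k\omega_k\gamma_k(d_k-L_k)\|=O_P(r^2)$. The second equation of (9) becomes

$$\tilde Q(\delta-L)=Z-\mathcal V+O_P(r^2),\qquad\mathcal V=(\tilde Q-Q)L+\sum_k\omega_k\gamma_kL_k.\tag{14}$$

*Step 2: the quadratic term.* Bounding $\mathcal V$ level by level would lose the factor $\Gamma^{1/2}$. Instead, write

$$\mathcal V=\frac1{\nu^2}\sum_{i,j}J_{ij}-QL,\qquad J_{ij}=\sum_k\omega_kw_{ik}x_{ik}(x_{ik}^T\ell_j+\ell_{jk}).$$

For $i\ne j$, the conditional mean of $J_{ij}$ given observation $i$ is zero. Given observation $j$, it is

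$$\bar J_j=(E\tilde Q)\ell_j+\sum_k\omega_k(E\gamma_k)\ell_{jk}.$$

Thus $\mathcal V=\mathcal V_1+\mathcal V_2+\mathcal V_3$, where

$$\mathcal V_1=\frac1{\nu^2}\sum_{i\ne j}(J_{ij}-\bar J_j),\quad\mathcal V_2=\frac1\nu\sum_j\Big\{\Big(1-\frac1\nu\Big)\bar J_j-Q\ell_j\Big\},\quad\mathcal V_3=\frac1{\nu^2}\sum_iJ_{ii}.$$

The statistic $\mathcal V_1$ is degenerate in both arguments, so $E\|\mathcal V_1\|^2\le2\nu^{-2}E\|J_{ij}\|^2$ with $i\ne j$. Moreover,

$$\|J_{ij}\|\le C\Big(\sum_k|\omega_k|w_{ik}\Big)(1+\|x_i\|)\big(1+|x_i^T\ell_j|+\|\ell_j\|\big).$$

Given observation $i$, the last factor has second moment at most $C(p+\|x_i\|^2)$. For $|v^TJ_{ij}|$, the factor $1+\|x_i\|$ can be replaced by $1+|v^Tx_i|$. Hence (11) and (C3) give

$$E\|\mathcal V_1\|^2\le C_B\frac{p^2\Gamma(r)}{\nu^2r}\le C_B\eta_N^2,\qquad E(v^T\mathcal V_1)^2\le C_B\eta_N^2/p.\tag{15}$$

The summands of $\mathcal V_2$ are centred. By (10), their norms are at most $C_Br(1+\|\ell_j\|)$. Thus $\|\mathcal V_2\|=O_P(r^2)$.

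Let $\tilde Q_+$ be $\tilde Q$ with $|\omega_k|$ in place of $\omega_k$. The Cauchy–Schwarz inequality gives, simultaneously for all vectors $z$,

$$(z^T\mathcal V_3)^2\le\frac C{\nu^2}\,(z^T\tilde Q_+z)\ \mathbb E_S\sum_k|\omega_k|w_k(1+\|x\|)^4.$$

The last average has mean at most $Cp^2$. Consequently,

$$\|\tilde Q^{-1}\mathcal V_3\|\le\|\tilde Q^{-1}\tilde Q_+\tilde Q^{-1}\|^{1/2}\,O_P(r^2)=O_P(r^2),\tag{16}$$

because $\tilde Q_+=\tilde Q$ for positive weights.

*Step 3: conclusion.* Put $Z_0=Z-EZ-\mathcal V_1$. By (10), (14) and Step 2,

$$\delta-L=\tilde Q^{-1}Z_0+O_P(r^2).$$

By (12) and (15), $\|Z_0\|=O_P(\eta_N)$ and $v^TQ^{-1}Z_0=O_P(\eta_N/\sqrt p)$. Lemma 1(i) gives $r^2\le\sqrt2\,\eta_N$, which proves the first claim.

For the second, (10) and (11) give $\|(\tilde Q-Q)Q^{-1}v\|=O_P(r^{1/2})$. Therefore

$$v^T\tilde Q^{-1}Z_0-v^TQ^{-1}Z_0=v^TQ^{-1}(Q-\tilde Q)\tilde Q^{-1}Z_0=O_P(r^{1/2}\eta_N)=O_P(r^2).\qquad∎$$

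### A.5 Proofs of Theorems 1–3

*Proof of Theorem 1* Let $\varrho_g=\sqrt{p/|S_g|}$. For large $N$ we have $a\le1/4$, so each of $h_1,\dots,h_{q-1}$ is at most half its predecessor. For $1\le g\le q$, it follows that

$$h_{g-1}\ge2^{q-g}r,\qquad h_g\ge2^{q-g-1}r,\qquad h_{g-1}^2\le\sqrt a\,h_g.$$

The first inequality, with $g=1$, shows that all block sizes tend to infinity. Hence $\varrho_g\le4\cdot2^{(q-g)/2}r\le4h_{g-1}$.

Fix $B$, and suppose that the input of round $g$ has error at most $Bh_{g-1}$. This input is independent of $S_g$, so Proposition 2 applies conditionally. For large $N$, $C_Bh_{g-1}^2\le Bh_g/2$ for all $g$. The output therefore has error at most $Bh_g$, except with probability at most

$$C\varrho_g+\frac{C\varrho_g^2}{B^2h_g^2}\le Ch_{g-1}+\frac{C\,2^{-(q-g)}}{B^2}.$$

These probabilities sum to at most $Ca+C/B^2$. Proposition 1 starts the induction, with $h_0=a$. As $B$ is arbitrary, the error after S3 is $O_P(r)$ in each half.

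Each resulting value is independent of the other half, so Proposition 3 applies conditionally in S4. The two half-sample averages $P_S$ have mean $P$. Averaging the two expansions proves the theorem, and it also gives

$$v^TR_N=O_P(\eta_N/\sqrt p+r^2).\tag{17}$$

∎

*Proof of Theorem 2* By (17), $\sqrt N\,v^TR_N=O_P(r^{1/2}+p/\sqrt N)=o_P(1)$. The variables $v^T\ell_i$ are centred and have bounded fourth moments, so Lyapunov's theorem applies. Under (6), $E(\psi_k\psi_l|x)=\min(\tau_k,\tau_l)-\tau_k\tau_l$, which gives the variance formula. ∎

*Proof of Theorem 3* The tail condition implies (C3) with a larger constant. By (6), condition (C2) holds for any weights. Replacing $\omega_k$ by $|\omega_k|$ can only increase $Q$, so Proposition 1 applies in S2.

Positivity was otherwise used only to bound $\|\tilde Q^{-1}\|$ in A.3, and in (16). For a unit vector $v$, let $A=\sum_k|\omega_k|w_k(v^Tx_k)^2$. The bounds $w_k\le1/(2h)$ and $E(w_k|x)\le C$, with the tail condition, give $EA^j\le j!\,C^jh^{1-j}$ for $j\ge2$.

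Apply Bernstein's inequality on a $1/4$-net of the sphere. For any fixed $c$, both $\tilde Q$ and $\tilde Q_+$ are within $c$ of their means, except with probability at most $4\cdot9^pe^{-c'\nu h}$, where $c'>0$. Since $\nu h\ge p/(4\varrho)$, this probability is at most $C\varrho$ for small $h$. By (10), we can therefore include $\|\tilde Q^{-1}\|+\|\tilde Q_+\|\le C$ in the event $\mathcal G$. The remaining arguments are unchanged. ∎

### A.6 Proof of Theorem 4

Let $F$ be the distribution function of $\epsilon$. By (8) and the boundedness of $f$, we have $\sup|\underline F-F|=O_P(r)$. Also $|\underline F(\tilde b_k)-\tau_k|\le|\underline F(b_k)-F(b_k)|$. Hence $\max_k|F(\tilde b_k)-\tau_k|=O_P(r)$.

Condition on the preliminary half. We may assume that this maximum and $\|\tilde\delta\|=\|\tilde\beta-\beta\|$ are at most $Br$. Put

$$\lambda=\sqrt{r\Gamma(r)},\quad T=1+|x^T\tilde\delta|/r,\quad s=\sum_k\omega_ks_k,\quad\psi=\sum_k\omega_k\psi_k.$$

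Then $\eta_N=r\lambda$, $\lambda\to0$ and $ET^4\le C_B$.

For $|t|\le|x^T\tilde\delta|$ and $|u|\le r$, every point $z$ between $b_k$ and $\tilde b_k+t+u$ satisfies $|F(z)-\tau_k|\le C_BTr$. Define

$$\chi(z)=\sum_k|\omega_k|\,1\{|F(z)-\tau_k|\le C_BTr\}.$$

Since $F(\epsilon)$ is uniform, Lemma 1(ii) gives

$$\int\chi^2f\le C_BT^2\lambda^2,\qquad|s-\psi|\le\chi(\epsilon),\qquad\sum_k|\omega_k|w_k\le\frac{\chi(\epsilon)}{2r}.\tag{18}$$

We have $E(s|x)=\varphi(x^T\tilde\delta)$, where

$$\varphi(t)=\sum_k\omega_k\Big\{\tau_k-\frac1{2r}\int_{-r}^rF(\tilde b_k+t+u)\,du\Big\}.$$

For $|t|\le|x^T\tilde\delta|$, the Cauchy–Schwarz inequality yields

$$|\varphi'(t)+\bar f|\le\int\chi|f'|\le\Big(C_0\int\chi^2f\Big)^{1/2}\le C_BT\lambda.$$

Consequently,

$$s=\varphi(0)-\bar f\,x^T\tilde\delta+\psi+A+\zeta,$$

where $|A|\le C_BT^2r\lambda$, $E(\zeta|x)=0$ and $E(\zeta^2|x)\le C_BT^2\lambda^2$.

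In addition, $E\hat D=-E\varphi'(x^T\tilde\delta)=\bar f+O(\lambda)$. By (18), $\operatorname{Var}\hat D\le C_B\lambda^2/(\nu r^2)\le C_B\lambda^2$. Thus $\hat D=\bar f+O_P(\lambda)$.

Let $\mathcal L(z)=\hat\Sigma^{-1}\mathbb E_S(x-\bar x)z$ be the least squares slope of $z$ on $x$. Then

$$\beta^+-\beta=(1-\bar f/\hat D)\tilde\delta+\hat D^{-1}\{\mathcal L(\psi)+\mathcal L(A)+\mathcal L(\zeta)\}.\tag{19}$$

By (7) and $\|\bar x-Ex\|=O_P(r)$, we have $\|\hat\Sigma^{-1}\|\le C$ with probability tending to one. Least squares fitting is a projection, so $\|\mathcal L(A)\|\le C(\mathbb E_SA^2)^{1/2}=O_P(r\lambda)$. The conditional moment bounds on $\zeta$ give $\|\mathcal L(\zeta)\|=O_P(r\lambda)$.

Finally,

$$\mathcal L(\psi)-\Sigma^{-1}P_S=\Sigma^{-1}(\Sigma-\hat\Sigma)\mathcal L(\psi)-\Sigma^{-1}(\bar x-Ex)\,\mathbb E_S\psi.$$

The second term is $O_P(r^2)$. Given the covariates, $\mathcal L(\psi)$ is centred with covariance at most $\hat\Sigma^{-1}/\nu$. The first term therefore has conditional second moment at most $C\|\hat\Sigma-\Sigma\|_F^2/\nu=O_P(r^4)$, where $\|\cdot\|_F$ is the Frobenius norm.

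Substituting these bounds and $\|P_S\|=O_P(r)$ in (19) gives $\beta^+-\beta=Q^{-1}P_S+O_P(r\lambda)$. Averaging over the two halves completes the proof. ∎

### A.7 Proofs of Theorem 5 and Corollary 1

We combine the small-ball form of Fano's inequality (see Chen et al. 2016) with the Fourier method for concentration functions (Esseen 1966). Write $\Gamma=\Gamma(r)$ and

$$\psi(u)=\sum_k\omega_k(\tau_k-1\{u\le b_k\}),\qquad\mathcal T(\beta')=\beta'+\frac{Q^{-1}}N\sum_ix_i\psi(y_i-x_i^T\beta').$$

At the true parameter, $\mathcal T(\beta)=\beta+Q^{-1}P$. Under (C3) and (C5), $Q$ is invertible and $\|Q\|\le C$.

*Step 1: change of measure.* Draw $\beta$ uniformly from the ball of radius $r$. Let $\Pi_1$ be the joint law of $\beta$ and the data. Let $\Pi_0$ be the law under which the data are instead generated with slope zero, independently of $\beta$. Any randomization of the estimator is included in the data.

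By (C3) and (C5), $\mathrm{KL}(\Pi_1\|\Pi_0)\le CNr^2=Cp$. For the event $\mathcal E=\{\|\hat\beta-\mathcal T(\beta)\|\le c_\alpha\eta_N\}$, the data-processing inequality gives

$$\Pi_1(\mathcal E)\le\frac{Cp+\log2}{\log\{1/\Pi_0(\mathcal E)\}}.\tag{20}$$

Let $\beta_1,\beta_2$ be independent draws from the prior, independent of the data with slope zero. Conditioning on the data, Jensen's inequality and the triangle inequality give

$$\Pi_0(\mathcal E)^2\le\Pr\{\|\mathcal T(\beta_1)-\mathcal T(\beta_2)\|\le2c_\alpha\eta_N\}.\tag{21}$$

For $\kappa\in(0,1/3)$, comparison of volumes gives $\Pr(\|\beta_1-\beta_2\|\le\kappa r)\le\kappa^p$. Now fix $\beta_1,\beta_2$ in the ball with $\|\beta_1-\beta_2\|>\kappa r$. Up to a nonrandom vector, $NQ\{\mathcal T(\beta_1)-\mathcal T(\beta_2)\}$ equals

$$\mathcal S=\sum_ix_i\Delta_i,\qquad\Delta=\psi(\epsilon-x^T\beta_1)-\psi(\epsilon-x^T\beta_2).$$

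*Step 2: the characteristic function.* Let $\phi$ be the characteristic function of $x\Delta$. We show that there is $c_2>0$, depending only on $\kappa$ and $C_0$, such that for all sufficiently small $r$,

$$|\phi(z)|\le\exp(-c_2r\Gamma\|z\|^2)\qquad\text{whenever }\Gamma\|z\|^2\le c_2.\tag{22}$$

Fix a unit vector $v$, and put $Y=\Delta\,v^Tx$ and $c_1=1/(8C_0)$. For a large constant $B$, define

$$\begin{aligned}
\mathcal A&=\{x:\ |x^T\beta_1|\le Br,\ |x^T\beta_2|\le Br\},\\
\mathcal A_1&=\mathcal A\cap\{c_1\le|v^Tx|\le B,\ |x^T(\beta_1-\beta_2)|\ge c_1\kappa r\},\\
\mathcal A_2&=\mathcal A\cap\{|v^Tx|\le4C_0^2B^{-4}\}.
\end{aligned}$$

Condition (C3) gives $\Pr(\mathcal A^c)\le2C_0B^{-4}$. With (C5), this yields $\Pr(\mathcal A_1)\ge1/2$ and $\Pr(\mathcal A_2)\ge2C_0B^{-4}$ for large $B$.

The weights are positive, so $|\Delta|$ is the total weight of those $k$ for which $\epsilon-b_k$ lies between $x^T\beta_1$ and $x^T\beta_2$. On $\mathcal A$, Lemma 1(ii) gives $\Delta^2\le CB\Gamma$ and $E(\Delta^2|x)\le CB^2r\Gamma$. Hence

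$$E(Y^2|x)\le CB^{-6}r\Gamma\qquad\text{on }\mathcal A_2.$$

On $\mathcal A_1$, the interval between $x^T\beta_1$ and $x^T\beta_2$ contains a subinterval of length $t=c_1\kappa r$. Consider the levels with $f(b_k)\ge1/C_0$, and let $\sum^*$ denote summation over them. If $Br\le1/(2C_0^2)$, then $f\ge1/(2C_0)$ within distance $Br$ of each such $b_k$. For these levels, $|\tau_k-\tau_l|\le t/(8C_0)$ therefore implies $|b_k-b_l|\le t/2$. Thus

$$E(\Delta^2|x)\ge\frac1{2C_0}\sum\nolimits^*_{k,l}\omega_k\omega_l(t-|b_k-b_l|)_+\ge\frac t{4C_0}\,\Gamma^*\Big(\frac t{8C_0}\Big).$$

By Lemma 1(i) and (C5), it follows that $E(Y^2|x)\ge c\kappa^2r\Gamma$ on $\mathcal A_1$, with $c$ independent of $B$. Fix $B$ so large that $CB^{-6}\le c\kappa^2/4$.

Let $(x',Y')$ be an independent copy of $(x,Y)$. If $\theta^2\Gamma$ is below a constant depending on $B$, then $|\theta Y|\le1$ on $\mathcal A_1\cup\mathcal A_2$. We use $1-\cos u\ge u^2/4$ for $|u|\le2$, and $(Y-Y')^2\ge Y^2/2-Y'^2$. These give

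$$\begin{aligned}
1-|\phi(\theta v)|^2&=E\{1-\cos\theta(Y-Y')\}\\
&\ge\frac{\theta^2}4E\big[(Y^2/2-Y'^2)\,1\{x\in\mathcal A_1,\ x'\in\mathcal A_2\}\big]\\
&\ge\frac{c\kappa^2}{16}\Pr(\mathcal A_1)\Pr(\mathcal A_2)\,\theta^2r\Gamma.
\end{aligned}$$

This proves (22).

*Step 3: anti-concentration.* Let $\xi\sim N(0,I_p)$ and $\sigma^2=A^2/(Nr\Gamma)$, where $A$ is a constant chosen below. Then $\sqrt p/\sigma=N\eta_N/A$. For every $z\in\mathbb R^p$,

$$\begin{aligned}
\Pr(\|\mathcal S-z\|\le\sqrt p/\sigma)&\le e^{p/2}Ee^{-\sigma^2\|\mathcal S-z\|^2/2}\le e^{p/2}E|\phi(\sigma\xi)|^N\\
&\le e^{p/2}\Big\{Ee^{-c_2A^2\|\xi\|^2}+\Pr\Big(\|\xi\|^2>\frac{c_2p}{A^2r}\Big)\Big\}\\
&\le\Big(\frac e{1+2c_2A^2}\Big)^{p/2}+\Big(\sqrt{2e}\,e^{-c_2/(4A^2r)}\Big)^p.
\end{aligned}$$

The second inequality is the Gaussian Fourier identity. The third uses (22) and $Nr=p/r$, and the last uses $Ee^{\|\xi\|^2/4}=2^{p/2}$. Choose $A$ large, and then $r$ small, so that each of the final terms is at most $\kappa^p$.

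If $2\|Q\|c_\alpha\le1/A$, then (21) gives $\Pi_0(\mathcal E)^2\le3\kappa^p\le(3\kappa)^p$. By (20),

$$\Pi_1(\mathcal E)\le\frac C{\log\{1/(3\kappa)\}}.$$

Choose $\kappa$ so that this is at most $\alpha$. Then choose $c_\alpha$ small enough to meet the bound on $c_\alpha$ and all the requirements on $r$. The supremum over $\beta$ is at least the prior average, so Theorem 5 follows. ∎

*Proof of Corollary 1* The four densities are positive and Lipschitz, and they have finite Fisher information. The normal, logistic and $t$ densities have bounded $(\log f)''$, which gives the divergence bound in (C5). For the standard Laplace density, the divergence is $|t|+e^{-|t|}-1\le t^2/2$.

At least half of the levels lie in $[1/4,3/4]$. Hence $\bar f$ is bounded below. For large enough $C_0$, the diagonal terms of $\Gamma^*$ and the cell argument of Lemma 1 give $\Gamma^*(r)\ge c(K^{-1}+r)$. Counting pairs gives $\Gamma(r)\le C(K^{-1}+r)$, and here both constants are absolute.

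Theorem 4, Remark 4 and Theorem 5 therefore apply, with $\eta_N$ as in (2). The upper bound is uniform in $\beta$, because $\beta$ may vary arbitrarily with $N$. Finally, $\sqrt N\eta_N\to0$ exactly when $p^3=o(K^2N)$ and $p^2=o(N)$. ∎
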